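# A Statistical Separation Between SGD and SGLD on Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare stochastic gradient descent (SGD) with its noisy variant, stochastic gradient Langevin dynamics (SGLD), when both may reuse a sample of size $n$. Neu, Dziugaite, Haghifam and Roy asked whether, for non-convex losses, adding noise along the path gives a smaller excess risk than adding it to the output. We show that it does, by a polynomial factor. Consider smooth losses whose population risk has Hessian trace $O(\log n)$ and satisfies the Polyak–Łojasiewicz inequality with constant $\lambda$. The worst-case excess risk of SGD from a fixed starting point is $\tilde\Theta(\min\{1,1/(\lambda^2n)\})$, under the best choice of stable step sizes, minibatches, number of passes, averaging and output perturbation. SGLD attains $\tilde O(1/(\lambda^{3/2}n))$, and it attains the minimax rate $O(1/(\lambda n))$ once $n=\tilde\Omega(\lambda^{-5})$. For finding an $\varepsilon$-stationary point, SGD needs $\tilde\Theta(\varepsilon^{-4})$ samples, whereas $\tilde O(\varepsilon^{-3})$ suffice for SGLD. The upper bounds hold in any dimension.

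## 1. Introduction

SGD is usually run for several passes over the data, and after the first pass its gradients are no longer unbiased estimates of the population gradient. For non-convex losses, stability arguments control the resulting error only up to a factor exponential in the sum of the step sizes (Hardt et al., 2016). Much better guarantees are known for SGLD (Welling and Teh, 2011), which adds Gaussian noise to each update (Pensia et al., 2018; Mou et al., 2018; Li et al., 2020). One would like to know whether this noise improves the algorithm or only its analysis.

Neu et al. (2021) showed that the information-theoretic analysis of SGLD extends to plain SGD, by adding noise to the iterates only in the proof. This amounts to studying SGD with a perturbed output, and it has since been developed by Wang and Mao (2022), Dupuis et al. (2025) and Partohaghighi (2026). Neu et al. recalled that incremental noise can outperform output noise for convex losses (Feldman et al., 2018), and left the non-convex case open. They considered it plausible that a tuned SGLD has smaller excess risk than SGD. They also asked how their notion of gradient variance behaves over multiple passes.

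Noise is known to help an optimizer leave local minima (Raginsky et al., 2017; Zhang et al., 2017) and to help in particular estimation problems (Wei et al., 2026). Our interest is in population risks without bad stationary points, where SGD succeeds given enough data and the only question is how much it needs. A separation there requires a lower bound against every way of tuning multi-pass SGD. The lower bounds of Drori and Shamir (2020) and Arjevani et al. (2023) count gradient evaluations, so they do not limit a long run on a small sample. The overfitting results in stochastic convex optimization (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025; Vansover-Hager et al., 2025; Burla and Livni, 2026) use non-smooth losses, and in that setting one pass of SGD is already optimal.

Our main contribution is to establish such a separation. We construct a smooth problem on which every schedule of SGD, however it reuses the data, is no better than the one-pass guarantee up to logarithms. Averaging and output perturbation do not help. SGLD beats this rate on every problem whose population risk is flat, in the sense of the value sensitivity used by Neu et al. For large samples, SGLD is minimax optimal among all algorithms, while SGD loses the full condition number up to a logarithm.

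Several ingredients come from earlier work. That Gaussian noise allows a sample to be reused is the central fact of adaptive data analysis (Dwork et al., 2015; Feldman and Steinke, 2018). Zhou et al. (2018, 2020) applied it to population gradients, obtaining dimension-dependent bounds, and Ma et al. (2022) replaced the dimension by a Hessian trace for convex losses. Parts (a) and (b) of Theorem 2 combine these ideas. Our lower bound borrows the use of nearly orthogonal directions from Feldman (2016), and the idea of recording the sample in the iterate from Livni (2024) and Schliserman et al. (2025). To our knowledge, the lower bound, the optimal rate in Theorem 2(c) and the separation are new.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants, and a tilde hides logarithmic factors.

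## 2. Background

A *problem* consists of a differentiable loss $\ell(w,z)$ on $\mathbb R^d$, a data distribution and a starting point $W_1$. We write $g(w,z)=\nabla_w\ell(w,z)$, $F(w)=\mathbb E\,\ell(w,Z)$ and $F^*=\inf F$. The *excess risk* of $w$ is $F(w)-F^*$. We assume throughout that

$$F\text{ is 1-smooth},\quad \mathbb E\,g(w,Z)=\nabla F(w),\quad \|g(w,z)-\nabla F(w)\|\le1,\quad F(W_1)-F^*\le1 .$$

The problem is called *smooth* if every $\ell(\cdot,z)$ is also 1-smooth.

Given an i.i.d. sample $S=(Z_1,\dots,Z_n)$, SGLD computes

$$W_{t+1}=W_t-\eta_tG_t+\sigma\xi_t,\qquad G_t=\frac1{b_t}\sum_{i\in J_t}g(W_t,Z_i),\qquad t=1,\dots,T .$$

Here $J_t\subseteq[n]$ has size $b_t\ge1$, and the $\xi_t$ are independent standard Gaussian vectors. SGD is the case $\sigma=0$.

As in Neu et al., the *schedule* $(\eta_t,J_t)_t$ may be random but is independent of the data. We call it *$M$-bounded* if $T\le M$ and $1/M\le\eta_t\le2$ for all $t$. The value 2 is the usual stability limit for 1-smooth functions, and our bounds depend on $M$ only through $\log M$. The minibatches are unrestricted. They include full batches, reshuffling, growing batches and arbitrary patterns of reuse.

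## 3. Excess-risk bounds for SGD and SGLD

Our results involve three quantities.

- The **flatness** of $F$ is a number $\kappa\ge1$ such that $\mathbb E F(w+\sigma\xi)-F(w)\le\kappa\sigma^2/2$ for all $w$ and $\sigma$. This is a one-sided bound on the population version of the value sensitivity of Neu et al. It holds if $\operatorname{tr}\nabla^2F\le\kappa$, and also if $F$ depends on at most $\kappa$ coordinates.
- The **Polyak–Łojasiewicz (PL) constant** is a number $\lambda\in[0,1]$ such that $\|\nabla F\|^2\ge2\lambda(F-F^*)$ everywhere. If $\lambda>0$, every stationary point is a global minimum.
- The **gradient variance** is $V_t=\mathbb E\|G_t-\nabla F(W_t)\|^2$. Following Neu et al., it is measured from the population gradient, so it includes the bias caused by reusing data.

Let $\mathcal P(\kappa,\lambda)$ be the class of problems, in any dimension, with flatness $\kappa$ and PL constant $\lambda$. Our first result limits what SGD can achieve on this class.

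**Theorem 1.** *Let $n\ge1$, $0<\lambda\le c$ and $M\ge\max\{n,1/\lambda\}$. There is a smooth problem in $\mathcal P(C\log M,\lambda)$, of dimension at most $Cn^2\log M$, and a half-space $H$, with the following properties.*

1. *Every $w\in H$ satisfies $F(w)-F^*\ge c\min\{1,\ 1/(\lambda^2n\log M)\}$.*
2. *For every $M$-bounded schedule, with probability at least $0.9$, all iterates of SGD lie in $H$.*

*On the same event, the iterates remain in $H$ if the starting point and the updates are perturbed by arbitrary vectors whose norms sum to at most $cM^{-6}$.*

A single problem defeats all schedules. Since $H$ is convex, it also contains every average of the iterates, even if the weights are chosen with knowledge of $F$. After adding a conditionally symmetric perturbation, such as Gaussian noise with any data-dependent covariance, the output still lies in $H$ with probability at least $0.45$. The last sentence of the theorem shows that the effect does not rely on exact arithmetic.

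Our second result shows that noise along the path does better.

**Theorem 2.** *Let $n\ge4$, and run SGLD with $\eta_t=1$ on a problem in $\mathcal P(\kappa,\lambda)$.*

*(a) Suppose $\kappa\le n^2$. With full batches, $T=\lceil(n^2/\kappa)^{1/3}\rceil$ and $\sigma^2=\sqrt{T/\kappa}/n$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(W_t)\|^2\le C\Big(\frac{\kappa}{n^2}\Big)^{1/3}.$$

*(b) Suppose $\lambda>0$. With full batches, $T=\lceil\lambda^{-1}\log n\rceil$ and $\sigma^2=\sqrt{T/\kappa}/n$,*

$$\mathbb E F(W_{T+1})-F^*\le C\,\frac{\sqrt{\kappa\log n}}{\lambda^{3/2}n}.$$

*(c) Let $T$ be as in (b). Suppose that the problem is smooth and $n\ge\kappa^3T^5$. Take $T$ steps on one batch of $\lfloor n/2\rfloor$ examples, then $T$ steps on a disjoint batch of the same size, with $\sigma^2=1/(\kappa\lfloor n/2\rfloor)$. Then*

$$\mathbb E F(W_{2T+1})-F^*\le\frac{C}{\lambda n}.$$

Both theorems are proved in Section 4.

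### 3.1 Comparison of the two algorithms

**Corollary 3.** *Let $M=n^K$ for a fixed $K\ge1$, let $\kappa=C\log M$ as in Theorem 1, and let $1/M\le\lambda\le c$. Allow SGD any $M$-bounded schedule, any averaging of its iterates and any symmetric output perturbation. The best worst-case guarantees over smooth problems are as follows.*

| Class and criterion | SGD | SGLD |
|---|---|---|
| $\mathcal P(\kappa,0)$, expected squared gradient norm | $\tilde\Theta(n^{-1/2})$ | $\tilde O(n^{-2/3})$ |
| $\mathcal P(\kappa,\lambda)$, expected excess risk | $\tilde\Theta(\min\{1,\frac1{\lambda^2n}\})$ | $\tilde O(\frac1{\lambda^{3/2}n})$ |
| The same, for $n\ge\kappa^3\lceil\lambda^{-1}\log n\rceil^5$ | $\tilde\Theta(\frac1{\lambda^2n})$ | $\Theta(\frac1{\lambda n})$ |

*In the last row, no algorithm improves on the rate of SGLD.*

*Proof.* The upper bounds for SGLD are Theorem 2. The lower bounds for SGD follow from Theorem 1; for the first row, take $\lambda=cn^{-1/2}$ and apply the PL inequality.

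The upper bounds for SGD are the classical one-pass rates (Ghadimi and Lan, 2013; Karimi et al., 2016). They also follow from (2) below with $T$ disjoint batches, for which $V_t\le1/\lfloor n/T\rfloor$. Take $T=\lceil\sqrt n\rceil$ or $T=\lceil\lambda^{-1}\log n\rceil$, and output $W_1$ if that gives a better bound.

For the last claim, let $\ell(w,z)=\lambda w^2/2-zw$ and $W_1=0$, where $z\in\{\pm1/2\}$ has mean $\pm1/(8\sqrt n)$. The two laws of the sample are within total variation distance $1/2$. Hence any algorithm misses the sign of the minimizer with probability at least $1/4$ under one of them, and doing so costs at least $1/(128\lambda n)$. ∎

For example, take $\lambda=(n\log n)^{-1/2}$. On the problem of Theorem 1, SGD has constant excess risk under every $M$-bounded schedule, while SGLD has excess risk $\tilde O(n^{-1/4})$. The gap is due to non-convexity: if $F$ is $\lambda$-strongly convex, averaged SGD already attains $O(1/(\lambda n))$ for large $n$ (Stich, 2019).

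## 4. Analysis

Both proofs concern the bias that data reuse creates in the gradients. We first show that noise keeps this bias small. We then construct a loss on which, without noise, it quickly becomes large.

### 4.1 The gradient variance of SGLD

Smoothness of $F$ gives $F(w-G)\le F(w)-\frac12\|\nabla F(w)\|^2+\frac12\|G-\nabla F(w)\|^2$. For $\eta_t=1$, flatness then yields

$$\mathbb EF(W_{t+1})\le\mathbb EF(W_t)-\tfrac12\mathbb E\|\nabla F(W_t)\|^2+\tfrac12(V_t+\kappa\sigma^2).\tag{1}$$

Write $E_t=\mathbb EF(W_t)-F^*$. If $V_t+\kappa\sigma^2\le\mathcal E$ for all $t\le T$, then

$$\sum_{t=1}^T\mathbb E\|\nabla F(W_t)\|^2\le2E_1+T\mathcal E,\qquad E_{T+1}\le(1-\lambda)^TE_1+\frac{\mathcal E}{2\lambda}.\tag{2}$$

To bound $V_t$, we switch the influence of individual examples on and off. Let $\zeta_i(w)=g(w,Z_i)-\nabla F(w)$. For $\beta\in[0,1]^n$, consider

$$W_{t+1}=W_t-G_t+\sigma\xi_t,\qquad G_t=\nabla F(W_t)+\frac1n\sum_i\beta_i\zeta_i(W_t).$$

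Here $W_1$ may be random, provided that it is independent of $S$ and of the noise. Full-batch SGLD is the case $\beta=(1,\dots,1)$, and (1) and (2) hold for every $\beta$.

**Lemma 4.** *Let $\rho^2=T/(n\sigma)^2$. For all $\beta$ and $t\le T$, we have $V_t\le1/n+3\rho^2$. If the problem is smooth, then also*

$$V_t\le\frac1n+12\rho^2D,\qquad\text{where}\quad D=\sigma\sqrt T+\sup_{\beta,\ t\le T}\Big\|\sum_{s<t}G_s\Big\|_{L^2}.$$

*Proof.* Fix $i\ne j$. Put $h(w)=\langle\zeta_i(w),\zeta_j(w)\rangle$ and $f(\beta)=\mathbb E_\beta h(W_t)$. When the square in $V_t$ is expanded, the diagonal terms contribute at most $1/n$, so it suffices to bound $|f|$.

If $\beta_i=0$, then $Z_i$ is independent of $(W_t,Z_j)$, and so $f(\beta)=0$. The same holds if $\beta_j=0$. Therefore $|f|\le\sup_\beta|\partial_i\partial_jf|$.

Given $S$ and $W_1$, the density $p_\beta$ of the path is a product of Gaussian transition densities. Differentiating it gives $\partial_i\partial_jp_\beta=p_\beta\,(X_iX_j-Y)$, where

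$$X_i=-\frac1{n\sigma}\sum_{s=1}^T\langle\xi_s,\zeta_i(W_s)\rangle,\qquad Y=\frac1{(n\sigma)^2}\sum_{s=1}^Th(W_s).$$

Since $h$ and the $\zeta_i$ are bounded, we may differentiate under the integral sign.

Given $(S,W_1)$, the variables $X_i$ and $X_j$ are sums of conditionally Gaussian martingale increments, each of variance at most $\rho^2/T$. Their predictable covariation is $Y$. Thus $X_iX_j-Y$ has conditional mean zero. Moreover $\mathbb EX_i^4\le3\rho^4$ and $|Y|\le\rho^2$, so $\|X_iX_j-Y\|_{L^2}\le3\rho^2$. For any bounded function $\bar h$ of $(S,W_1)$, we obtain

$$|\partial_i\partial_jf(\beta)|=\big|\mathbb E_\beta[(X_iX_j-Y)(h(W_t)-\bar h)]\big|\le3\rho^2\,\|h(W_t)-\bar h\|_{L^2}.$$

Taking $\bar h=0$ proves the first claim.

For a smooth problem, $h$ is 4-Lipschitz. Let $R_t=W_1+\sigma\sum_{s<t}\xi_s$ and $\bar h=\mathbb E[h(R_t)\mid S,W_1]$. The Gaussian Poincaré inequality gives $\|h(R_t)-\bar h\|_{L^2}\le4\sigma\sqrt T$. Since $R_t-W_t=\sum_{s<t}G_s$, it follows that $\|h(W_t)-\bar h\|_{L^2}\le4D$. ∎

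*Proof of Theorem 2.* In (a) and (b), Lemma 4 gives $V_t+\kappa\sigma^2\le5\sqrt{\kappa T}/n$. Both claims follow from (2).

For (c), let $n'=\lfloor n/2\rfloor$. Each stage is full-batch SGLD on $n'$ examples, started from a point independent of them. In each stage $\rho^2=\kappa T/n'$, so (2) holds for every $\beta$ with $\mathcal E=5\kappa T/n'$. The first stage therefore ends with expected excess risk at most $1/n+\mathcal E/(2\lambda)\le T\mathcal E$.

Now restart the time index at the second stage. By (2), for every $\beta$,

$$\Big\|\sum_{s<t}G_s\Big\|_{L^2}^2\le2T\sum_{s=1}^T\big(\mathbb E\|\nabla F(W_s)\|^2+V_s\big)\le8T^2\mathcal E .$$

Hence $D\le C\sqrt{\kappa T^3/n}$. The second part of Lemma 4 improves the variance bound to

$$V_t+\kappa\sigma^2\le\frac Cn\Big(1+\sqrt{\kappa^3T^5/n}\Big)\le\frac{2C}n .$$

Apply (2) once more, noting that $(1-\lambda)^T\,T\mathcal E\le C/n$. ∎

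### 4.2 A hard problem for SGD

The population risk will be a shallow valley that takes a total step size of order $1/\lambda$ to cross. Barriers rise across the valley whenever the iterate is more than about $\delta$ from its axis. The displacement from the axis is a running average of the gradient noise. The barriers are therefore down only when the recent steps average over about $\delta^{-2}$ distinct examples.

The individual losses also contain a memory, which cancels in the population risk. It learns to recognize any set of examples after a total step size of $O(\log M)$ has been spent on them. Recognized examples push the iterate off the axis. Each group of $\delta^{-2}$ examples thus allows only $O(\log M)$ time for progress.

**Parameters.** We define a loss $\ell_0$ and set $\ell=c_0\ell_0$, where $c_0\le1/28$ is the absolute constant from Lemma 5 below. With a sufficiently small absolute constant $c_1$, let

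$$\lambda_0=\frac{3\lambda}{c_0},\quad \delta^2=c_1\min\Big\{\lambda_0,\frac1{\lambda_0n\log M}\Big\},\quad X=\frac\delta{\lambda_0},\quad \omega=\frac{c_0}{M^2},\quad \nu=\frac{\omega^3}{16}.$$

Also let $N=10n^2$ and $k=\lceil288\log(20M)\rceil$. Note that $\delta=\Omega(1/M)$. By taking $c$ in Theorem 1 small enough, we may assume that $\lambda_0\le c_1$, that $\delta\le10^{-4}$, and that the perturbations have total norm at most $\min\{\delta,\nu/10\}$.

Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\chi'\le2$.

**Data.** An example is $z=(\iota,\theta)$. Its *tag* $\iota=(s,j)$ is uniform on $\{\pm1\}\times[N]$, and $\theta$ is independent and uniform on $\{\pm k^{-1/2}\}^k$. We write $-\iota=(-s,j)$.

Let $\mathcal A$ be the family of nonempty sets of at most $n$ tags with distinct indices $j$. Choose unit vectors $e_A\in\mathbb R^{d_0}$, for $A\in\mathcal A$, with pairwise inner products at most $1/4$. Since $|\mathcal A|\le(2N+1)^n$, random sign vectors achieve this with $d_0\le Cn\log M$.

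The parameter vector is $w=(x,y,u,v)$, where

$$x\in\mathbb R,\qquad y=(y^0,y')\in\mathbb R\times\mathbb R^k,\qquad u\in\mathbb R^N,\qquad v=(v^1,\dots,v^n)\in(\mathbb R^{d_0})^n .$$

The starting point is $(X,0,0,0)$, and the dimension is at most $Cn^2\log M$.

**The valley.** Define

$$F_0(x,y)=\frac{\lambda_0x^2}2+\frac{\|y\|^2}2+3\delta^2\,\chi\Big(\frac{\|y\|}{12\delta}\Big)\Big(1-\sin\frac x\delta\Big).$$

**The memory.** For $A\in\mathcal A$, let $U_A$ be the set of $u$ with $su_j\ge\omega$ for all $(s,j)\in A$ and $u_j=0$ for all other $j$. Define $\Psi:\mathbb R^N\to(\mathbb R^{d_0})^n$ by its blocks

$$\Psi^r(u)=\omega^2\sum_{|A|=r}\Big(1-\chi\big(16\operatorname{dist}(u,U_A)^2/\omega^2\big)\Big)e_A .$$

The sets $U_A$ are at distance at least $\omega$ from each other and from $0$. So within distance $\omega/4$ of $U_A$, the map $\Psi$ equals $\omega^2e_A$ in block $|A|$ and zero in the other blocks. Within distance $\omega/4$ of $0$, it vanishes.

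Next, for $p\in\mathbb R^{d_0}$, put $q_A(0)=0$ and

$$q_A(p)=(\langle e_A,p\rangle-\nu)_+^2\;\chi\Big(\frac{10\langle e_A,p\rangle}{\|p\|}-7\Big),\qquad P_\iota(v)=\sum_{A\ni\iota}q_A\big(v^{|A|}\big).$$

The cutoff is $0$ when the cosine between $p$ and $e_A$ is at most $0.8$, and $1$ when it is at least $0.9$. The functions $q_A$ have disjoint supports, because $2(0.8)^2-1>1/4$.

Finally, let

$$m_\iota(w)=(2+\sin y^0)\big(1-e^{-P_\iota(v+\Psi(u))}\big),$$

$$\ell_0(w,z)=F_0(x,y)-\langle\theta,y'\rangle-su_j-m_\iota(w)+m_{-\iota}(w).$$

By symmetry of the data distribution, $\mathbb E\,\ell_0(w,Z)=F_0(x,y)$.

**Lemma 5.** *If $c_0$ is a small enough absolute constant, then $\ell=c_0\ell_0$ defines a smooth problem in $\mathcal P(k+2,\lambda)$ with $F^*=0$.*

The proof is in Appendix A. We take $H=\{w:x\ge X/2\}$. On $H$ we have $F\ge c_0\delta^2/(8\lambda_0)$, which is the first claim of Theorem 1.

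### 4.3 Reused examples are recognized quickly

SGD on $\ell$ is SGD on $\ell_0$ with step sizes $\alpha_t=c_0\eta_t\le1/14$. A *use* is a pair $(t,i)$ with $i\in J_t$. Its *weight* is $\alpha_t/b_t\ge\omega$. Put

$$p_t=v_t+\Psi(u_t),\qquad P_{t,i}=P_{\iota_i}(p_t).$$

The use is *marked* if $P_{t,i}\ge1$.

We work on the event that the $n$ training indices $j$ are distinct, which has probability at least $0.95$. Order the examples by first use, breaking ties by position in the sample and putting unused examples last. Let $A_r$ be the set of tags of the first $r$ examples, and write $e_r=e_{A_r}$. Let $r_t$ be the number of examples used before step $t$.

**Lemma 6.** *At every iterate, $\nabla m_{-\iota_i}=0$ for all training examples $i$. Moreover, let $B$ be any set of examples, and consider the steps taken after every member of $B$ has been used. The unmarked uses of members of $B$ in these steps have total weight at most*

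$$\Lambda=2+3\log(8/\omega^3)\le C\log M .$$

*Proof.* We prove two statements by induction on $t$. Each holds up to the accumulated perturbation, whose norm is at most $\nu/10$.

- The vector $u_t$ lies in $U_{A_{r_t}}$, or equals $0$ if $r_t=0$.
- For each $r$, we have $v_t^r=a_t^re_r$ with $a_t^r\ge0$.

Suppose that they hold at time $t$. Then $\Psi$ is constant near $u_t$, and each block $p_t^r$ is within $\nu/10$ of $be_r$ for some $b\ge0$. If $b<0.9\nu$, then $\|p_t^r\|<\nu$, and every $q_A$ vanishes near $p_t^r$. Otherwise the cosine between $p_t^r$ and $e_r$ exceeds $0.9$. In both cases, near $p_t^r$, the function $q_{A_r}$ equals $(\langle e_r,\cdot\rangle-\nu)_+^2$ and all other $q_A$ vanish. Hence, near $p_t$,

$$P_\iota(p)=\sum_{r:\ \iota\in A_r}(\langle e_r,p^r\rangle-\nu)_+^2 .\tag{3}$$

No set $A_r$ contains $-\iota_i$, so $m_{-\iota_i}$ vanishes near $W_t$. This proves the first claim at time $t$.

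A use of the tag $(s,j)$ now increases $su_j$ by its weight, which is at least $\omega$, and changes no other coordinate of $u$. By (3), the block $v^r$ moves along $e_r$, with

$$a_{t+1}^r-a_t^r=\sum_{i\in J_t:\ \iota_i\in A_r}\frac{\alpha_t}{b_t}\,2(2+\sin y_t^0)\,e^{-P_{t,i}}\,(\langle e_r,p_t^r\rangle-\nu)_+\ \ge0 .\tag{4}$$

This completes the induction.

Let $\gamma_t\le1$ be the weight of the unmarked uses of $B$ at step $t$. Among the steps under consideration, let $t_0$ and $t_1$ be the first and last with $\gamma_t>0$. Put $r=r_{t_0}$, so that $A_r$ contains all tags of $B$. For an unmarked use, the factor $2(2+\sin y_t^0)e^{-P_{t,i}}$ in (4) is at least $1/2$.

At time $t_0$, the map $\Psi$ adds $\omega^2e_r$ to block $r$, so $\langle e_r,p_{t_0}^r\rangle-\nu\ge\omega^2/2$. Then (4) gives $a_{t_0+1}^r\ge\omega^3/4$. The quantity $h_t=a_t^r-2\nu$ therefore satisfies $h_{t_0+1}\ge\omega^3/8$.

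For $t>t_0$ we have $\langle e_r,p_t^r\rangle-\nu\ge h_t$, and so

$$h_{t+1}\ge(1+\gamma_t/2)\,h_t\ge e^{\gamma_t/3}h_t .$$

If $t_1>t_0$, the unmarked use at time $t_1$ forces $h_{t_1}<1$, by (3). Hence $\sum_{t_0<t<t_1}\gamma_t\le3\log(8/\omega^3)$. The two endpoints add at most 2. ∎

### 4.4 The barriers are rarely down

Call step $t$ *open* if $\|y_t\|<24\delta$. At all other steps, the cutoff in $F_0$ equals 1.

**Lemma 7.** *With probability at least $0.9$, for all admissible perturbations,*

$$\sum_{t\text{ open}}\alpha_t\le2+Cn\delta^2\log M .$$

*Proof.* For $\tau<t$, define the *mass* of the use $(\tau,i)$ at time $t$ by

$$\pi_t(\tau,i)=\frac{\alpha_\tau}{b_\tau}\prod_{\tau<l<t}(1-\alpha_l).$$

The total mass at time $t$ is $1-\prod_{l<t}(1-\alpha_l)\le1$. Let $\bar\pi_t\in\mathbb R^n$ list the total mass of each example.

The $y$-gradient of the last term of $F_0$ has norm at most $\delta$. Unrolling the recursion for $y$ and using Lemma 6, we get

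$$\Big\|y_t-\sum_{(\tau,i)}\pi_t(\tau,i)\Big(\cos(y_\tau^0)\,(1-e^{-P_{\tau,i}}),\ \theta_i\Big)\Big\|\le2\delta .\tag{5}$$

In particular, $|y_t^0|\le1+2\delta<\pi/3$. So the first coordinate of each bracketed vector is nonnegative, and it is at least $1/4$ for a marked use.

The vector $\bar\pi_t$ depends only on the schedule, which we condition on. The $k$ coordinates of $\sqrt k\sum_i\bar\pi_{t,i}\theta_i$ are then independent Rademacher sums. By the Paley–Zygmund inequality, each has square at least $\|\bar\pi_t\|^2/2$ with probability at least $1/12$. By Hoeffding's inequality, at least $k/24$ of them do so, except with probability $e^{-k/288}\le1/(20M)$. Thus, with probability at least $0.95$,

$$\Big\|\sum_i\bar\pi_{t,i}\theta_i\Big\|\ge\frac{\|\bar\pi_t\|}7\qquad\text{for all }t\le T .\tag{6}$$

The rest of the proof is deterministic, given (6) and the distinctness of the indices.

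Divide the ordered examples into consecutive *cohorts* of size $m=\lfloor(1456\,\delta)^{-2}\rfloor$, ignoring any remainder. A cohort is *complete* at time $t$ if all its members were used before step $t$.

Consider an open step $t$ with $\sum_{l<t}\alpha_l\ge1$. The total mass then exceeds $1/2$. By (5), the marked uses have mass at most $104\delta\le1/8$. By (5) and (6), $\|\bar\pi_t\|\le182\delta$. Fewer than $m$ of the examples used so far lie outside complete cohorts, so their mass is at most $182\delta\sqrt m\le1/8$. Consequently,

$$\text{the unmarked uses of cohorts complete at time }t\text{ have mass at least }1/4 .\tag{7}$$

We multiply (7) by $\alpha_t$ and sum over these steps. The sum is controlled by the telescoping bound

$$\sum_{t\ge t'}\alpha_t\prod_{t'\le l<t}(1-\alpha_l)\le1 .$$

Fix a cohort that first becomes complete at time $t'$. Its uses before $t'$ have total mass at most $\prod_{t'\le l<t}(1-\alpha_l)$ at each time $t\ge t'$, so together they contribute at most 1. Each later use contributes at most its weight, so by Lemma 6 the later unmarked uses contribute at most $\Lambda$.

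There are at most $n/m$ cohorts. The open steps under consideration therefore satisfy $\sum\alpha_t\le4(1+\Lambda)n/m\le Cn\delta^2\log M$. The steps with $\sum_{l<t}\alpha_l<1$ add at most 2. ∎

*Proof of Theorem 1.* It remains to show that $x_t\ge X/2$ on the event of Lemma 7. Apart from perturbations,

$$x_{t+1}=x_t-\alpha_t\big(\lambda_0x_t-3\delta\chi_t\cos(x_t/\delta)\big),\qquad \chi_t=\chi\big(\|y_t\|/(12\delta)\big).$$

This update satisfies $|x_{t+1}|\le(1-\alpha_t\lambda_0)|x_t|+3\alpha_t\lambda_0X$. Allowing for the perturbations, we get $|x_t|\le3X+\delta\le4X$. Each gradient step therefore moves $x$ by at most $7\alpha_t\delta\le\delta/2$.

Let $\mathcal B$ be the set of points in $[X/2,X]$ within distance $\delta/2$ of $2\pi\delta\mathbb Z$. Let $\Phi(x)$ be the length of $\mathcal B\cap[x,\infty)$. The function $\Phi$ is nonincreasing and 1-Lipschitz, with

$$\Phi(X)=0,\qquad \Phi(X/2)\ge\delta\,\lfloor1/(4\pi\lambda_0)\rfloor .$$

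Suppose that a gradient step increases $\Phi$. Then it moves $x$ downward, and it starts within $\delta/2$ of $\mathcal B$. Hence $\lambda_0x_t\le3\delta/2$ and $\cos(x_t/\delta)\ge\cos1>1/2$. If $\chi_t$ were 1, the step would move $x$ upward. So only open steps increase $\Phi$.

Including the perturbations, Lemma 7 gives

$$\Phi(x_t)\le\delta+7\delta\,(2+Cn\delta^2\log M)\le\delta\Big(15+\frac{7Cc_1}{\lambda_0}\Big).$$

Since $\lambda_0\le c_1$, this is less than $\Phi(X/2)$ when $c_1$ is small enough. Thus $x_t>X/2$ for all $t$. ∎

## 5. Extensions

### 5.1 The role of flatness

Theorem 2(b) improves on SGD when $\kappa$ is small compared with $1/\lambda$. Some restriction on $\kappa$ is necessary for SGLD with a constant noise level.

**Proposition 8.** *Let $n,\lambda,M$ be as in Theorem 1. There is a smooth problem with PL constant $\lambda$, of dimension polynomial in $M$, on which SGLD satisfies*

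$$\mathbb EF(W_{T+1})-F^*\ge c\min\{1,\ 1/(\lambda^2n\log M)\}$$

*for every $\sigma\ge0$ and every $M$-bounded schedule.*

*Proof.* Take the problem of Theorem 1, of dimension $d$, and let $\sigma_0=cM^{-7}/(10\sqrt d)$ with $c$ as in that theorem. Append $\lceil\sigma_0^{-2}\rceil$ coordinates that start at zero, and add half their squared norm to the loss. This preserves smoothness and the PL constant.

If $\sigma\ge\sigma_0$, the last noise vector alone contributes at least $1/2$ to the expected excess risk. If $\sigma<\sigma_0$, then by Markov's inequality the noise in the original coordinates has total norm at most $cM^{-6}$ with probability at least $0.9$. By Theorem 1, those coordinates then stay in $H$ with probability at least $0.8$. ∎

### 5.2 The gradient variance over multiple passes

The analysis also addresses the question of Neu et al. about $V_t$ in the multi-pass case. With full batches, the ordinary variance of the gradient at a fixed point is at most $1/n$. For SGLD with unit steps, Lemma 4 shows that data reuse adds at most $3T/(n\sigma)^2$.

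Without noise, $V_t$ can be of constant order. Run full-batch gradient descent with unit steps on the problem of Theorem 1, and apply Lemma 6 with $B=[n]$. When the indices are distinct, at least half the uses are marked in all but $O(\log M)$ steps. At each such step, the $y^0$-coordinate of $G_t-\nabla F(W_t)$ has magnitude at least $c_0/8$. Hence $T^{-1}\sum_{t\le T}V_t\ge c$ for $C\log M\le T\le M$. So $V_t$ cannot be replaced by the ordinary variance, even for smooth losses with a flat population risk.

## 6. Discussion

Noise added during training can reduce the amount of data needed for non-convex learning, and noise added afterwards cannot replace it. The difference arises in the directions along which the population risk is flat. Noise in these directions costs nothing. Without it, they can store the sample, and later gradients can depend on what is stored.

The results have several limits. They are worst-case statements, and the hard loss is not a standard model. Theorem 1 concerns plain SGD with a data-independent schedule and step sizes at most 2. It does not cover momentum or adaptive steps. It also cannot extend to all noiseless methods, since variance reduction finds stationary points of smooth problems with $O(\varepsilon^{-3})$ samples (Fang et al., 2018). Theorem 2(a) reaches that exponent without smoothness of the individual losses.

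Two questions remain open. First, we do not know whether the rates in Theorem 2(a) and (b) are the best possible for SGLD. Second, Theorem 1 tolerates only a polynomially small random initialization. A larger one is a single injection of noise at time zero, and we do not know how much of the benefit of SGLD it can provide.

## Appendix A. The proof of Lemma 5

The derivative bounds below use only $\lambda_0\le1$ and $\omega\le1$, so their constants do not depend on $c_0$. All gradients involved are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

**Smoothness and gradient noise.** The last term of $F_0$ has the form $\delta^2\varphi(x/\delta,y/\delta)$, where the Hessian of $\varphi$ has operator norm bounded independently of $k$. Hence $F_0$ is $C$-smooth.

The cutoff in $q_A$ is homogeneous of degree zero. Its first two derivatives are at most $C/\|p\|$ and $C/\|p\|^2$. Since $(\langle e_A,p\rangle-\nu)_+\le\|p\|$, the function $q_A$ is $C$-smooth. The supports are disjoint and different blocks use different coordinates, so $P_\iota$ is $C$-smooth as well.

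Being nonnegative and $C$-smooth, $P_\iota$ satisfies $\|\nabla P_\iota\|^2\le2CP_\iota$. It follows that $1-e^{-P_\iota}$ and its first two derivatives are bounded by an absolute constant.

Each $U_A$ is closed and convex. Therefore $\operatorname{dist}(\cdot,U_A)^2$ is 2-smooth, and its gradient has norm $2\operatorname{dist}(\cdot,U_A)$. The term of $\Psi$ indexed by $A$ is supported within distance $\omega/\sqrt8<\omega/2$ of $U_A$, so these terms have disjoint supports. Because of the prefactor $\omega^2$, the first two derivatives of $\Psi$ are at most $C\omega$ and $C$.

By the chain and product rules, $m_\iota$ is $C$-Lipschitz and $C$-smooth. Thus $\ell_0(\cdot,z)$ is $C$-smooth and $\|\nabla\ell_0-\nabla F_0\|\le C$. We take $c_0\le\min\{1/C,1/28\}$.

**Flatness and initial risk.** The risk $F=c_0F_0$ is 1-smooth and depends on $k+2$ coordinates, so it has flatness $k+2$. It is nonnegative and vanishes at the origin. Also $F(W_1)=c_0\delta^2/(2\lambda_0)\le1$.

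**The PL inequality.** Write $F_0=Q+R$, where $Q=\lambda_0x^2/2+\|y\|^2/2$. The term $R$ and its gradient vanish unless $\|y\|\ge12\delta$. In that region,

$$0\le R\le6\delta^2\le\frac Q{12},\qquad \|\nabla R\|\le4\delta\le\frac{\|\nabla Q\|}3 .$$

Since $\|\nabla Q\|^2\ge2\lambda_0Q$, we obtain

$$\|\nabla F_0\|^2\ge\tfrac49\|\nabla Q\|^2\ge\tfrac89\lambda_0Q\ge\tfrac23\lambda_0F_0 .$$

Therefore $\|\nabla F\|^2\ge\frac23c_0\lambda_0F=2\lambda F$. ∎
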